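# Finite Termination of Subspace Minimization Conjugate Gradient Projection Methods for Linear Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subspace minimization conjugate gradient (SMCG) projection methods choose a trial step in the plane spanned by the residual and the last displacement. They then make a hyperplane projection with relaxation factor $\kappa\in(0,2)$. We ask whether the finite termination property that motivates these methods survives the projection. We work in exact arithmetic, with free stepsizes and an interior starting point. On a symmetric positive definite system of Krylov dimension $m$, the Yuan–Stoer formula with suitable positive definite models terminates within $m$ iterations if $\kappa\le1$. If $\kappa>1$, $m\ge3$ and there is no constraint, the usual line search test makes the iteration count grow at least linearly with the starting distance, whatever models are used. If the whole plane is allowed and $\kappa\ne1$, every nonsingular linear monotone system can be solved within $m+1$ iterations. Without constraints, termination is impossible exactly when $\kappa=1$ and the matrix is skew-symmetric on the Krylov space. For $\kappa\neq1$, the plane also yields an $O(\varepsilon^{-3/2})$ bound for unconstrained Lipschitz monotone equations with Lipschitz Jacobian.

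**Keywords:** monotone equations; subspace minimization conjugate gradient method; projection method; finite termination; R-linear convergence rate

**MSC:** 65H10; 65F10; 90C06

## 1. Introduction

This paper concerns the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex, $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, and the solution set $\Omega^*$ is nonempty. Large problems of this kind are often solved by pairing a cheap search direction with the hyperplane projection of Solodov and Svaiter [1].

In unconstrained optimization, Yuan and Stoer [2] obtained a direction by minimizing a quadratic model over the plane spanned by the gradient and the last step. With exact line searches, this SMCG method reduces to the conjugate gradient method on convex quadratics. Dai and Kou [3] and Liu et al. [4] proved termination on two-dimensional quadratics without requiring exact line searches throughout. Citing finite termination as a motivation, Song and Liu [5] combined the Yuan–Stoer formula with a relaxed projection to solve (1). Kimiaei et al. [6] recently analyzed a broad family of safeguarded subspace projection methods. They proved an $O(\varepsilon^{-2})$ residual bound for Lipschitz mappings, and linear convergence under an error bound.

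These results do not tell us whether the motivating property survives the projection, and there is reason to doubt that it does. An exact line search makes the projection step vanish. Moreover, the last displacement is now a multiple of a residual, so it does not accumulate earlier search directions.

We answer the question for nonsingular linear monotone systems. Let $m\le n$ be the dimension of the Krylov space of the initial residual, and let the starting point be interior to $\Omega$.

- If any step in the plane is allowed, then $m+1$ iterations suffice for $\kappa\ne1$. Without constraints, the only obstruction to termination is $\kappa=1$ together with skew-symmetry on the Krylov space (Theorem 1).
- For Yuan–Stoer steps on symmetric positive definite systems, $m$-step termination holds if $\kappa\le1$ or $m\le2$. In all other unconstrained cases it fails from distant starting points (Theorem 2). Thus, for the value $\kappa=1.9$ used in [5], only the two-dimensional property survives.

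For $\kappa\ne1$, the same mechanism applies to smooth unconstrained nonlinear equations. It gives local rates of Krylov order under an error bound (Theorem 3) and a global $O(\varepsilon^{-3/2})$ bound (Theorem 4). The safeguarded methods of [5,6] cannot attain these bounds even on linear problems (Example 2).

The main observation is that a short projection step can replace a chosen vector of the plane by its image under the Jacobian. The plane can therefore carry out Horner's rule. Approximating Jacobian–vector products by differences is familiar from Newton–Krylov methods [7], and the long steps in Section 3.3 follow [1,8,9]. The classical finite termination results for nonsymmetric systems, for GMRES [10] and Broyden's method [11], store a basis or a matrix. Our results are consistent with the Faber–Manteuffel theorem [12], since our intermediate iterates are not optimal.

The theorems describe what the scheme can do in exact arithmetic. The terminating coefficients are defined implicitly, and we make no claim about numerical stability.

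Section 2 describes the scheme and its short steps. Section 3 proves the termination and rate results. Section 4 gives three limiting examples, and Section 5 concludes.

## 2. The SMCG Projection Scheme

We first state the scheme with its coefficients left free, and then study how short steps move the plane.

### 2.1. The Scheme and the Yuan–Stoer Steps

Fix $\kappa\in(0,2)$, $\sigma>0$ and $r\ge0$. Write $F_k=F(x_k)$ and $s_k=x_{k+1}-x_k$. Let $P_\Omega$ be the projection onto $\Omega$, and put $\Pi_g=gg^T/\|g\|^2$. The stepsize is absorbed into $d_k$.

**Algorithm 1** (SMCG projection scheme).

*Step 0.* Choose $x_0\in\Omega$. Set $s_{-1}=0$ and $k=0$.

*Step 1.* If $F_k=0$, stop. Otherwise choose a nonzero $d_k\in V_k:=\operatorname{span}\{F_k,s_{k-1}\}$ such that $z_k=x_k+d_k$ and $g_k=F(z_k)$ satisfy

$$-g_k^Td_k\ge\sigma\|g_k\|\,\|d_k\|^2. \tag{2}$$

*Step 2.* If $g_k=0$, stop. Otherwise set

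$$x_{k+1}=P_\Omega[x_k+\kappa\Pi_{g_k}d_k], \tag{3}$$

increase $k$, and return to Step 1.

Here (2) and (3) are the line search test and the update of [5]. A run *terminates in $N$ iterations* if $z_{N-1}$ or $x_N$ solves (1). Every run satisfies the standard inequality (see the proof of Lemma 3 in [5])

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\kappa(2-\kappa)\frac{(g_k^Td_k)^2}{\|g_k\|^2},\qquad x^*\in\Omega^*. \tag{4}$$

If $P_\Omega$ is inactive in (3), then $s_k$ is a negative multiple of $g_k$, and

$$V_{k+1}=\operatorname{span}\{F_{k+1},\,g_k-F_{k+1}\},\qquad z_k-x_{k+1}=(I-\kappa\Pi_{g_k})d_k. \tag{5}$$

Put $s=s_{k-1}$ and $y=F_k-F_{k-1}+rs$. A *model* is a symmetric positive definite form $B$ on $V_k$ with $B(s,v)=y^Tv$ for all $v\in V_k$. When $\dim V_k=2$, its only free parameter is $\rho_k=B(F_k,F_k)$. We call $d_k$ a *Yuan–Stoer step* if it is a positive multiple of one of the following:

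- the minimizer of $F_k^Td+\frac12B(d,d)$ over $V_k$, for some model $B$;
- $-F_k$, in which case the step is a *restart*.

The method of [5] takes such steps, with $\rho_k=3\|F_k\|^2\|y\|^2/(2s^Ty)$ and a multiplier below one. We allow every positive multiplier.

**Lemma 1.** *Let $F(x)=A(x-x^*)$ with $A$ symmetric positive definite, and let $\dim V_k=2$.*

*(i) Let $0\ne p\in V_k$ be orthogonal to $y$. The steps given by models are exactly the combinations, with positive coefficients, of the two edges $-(F_k^Ts)s$ and $-(F_k^Tp)p$.*

*(ii) Consider a sequence of such configurations, with $P_\Omega$ inactive at iteration $k-1$. Suppose that $x_{k-1},z_{k-1},x_k$ tend to a point $\bar x\ne x^*$, and put $q=F(\bar x)/\|F(\bar x)\|$. Suppose also that $V_k\to\operatorname{span}\{q,v\}$, where $v\perp q$ and $q^TAv=1$. Then the directions of the edges tend to those of*

$$-q\qquad\text{and}\qquad -q+(q^TAq+r)v.$$

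**Proof.** Every model is diagonal in the basis $s,p$, with $B(s,s)=s^Ty$ and $B(p,p)>0$ arbitrary. This gives (i).

In (ii), we have $s/\|s\|\to-q$ and $y/\|s\|\to-(A+rI)q$. The vector $q-(q^TAq+r)v$ is orthogonal to the latter limit, and its inner product with $q$ is positive. ∎

### 2.2. Short Steps and Their Properties

**Assumption 1.** *$F$ is monotone and $L$-Lipschitz, and its Jacobian is $M$-Lipschitz.*

**Lemma 2.** *Let Assumption 1 hold, and let $x_k\in\operatorname{int}\Omega$, $F_k\ne0$ and $J=F'(x_k)$. For small $h>0$, each step below satisfies (2), leaves $P_\Omega$ inactive, gives $s_k=O(h)$, and produces a vector $p^+\in V_{k+1}$.*

*(i) Let $\kappa\ne1$, $w\in V_k$ and $F_k^Tw\neq0$. Take*

$$d_k=\pm h\Big(w+\frac{\kappa}{1-\kappa}\Pi_{F_k}w\Big),\qquad p^+=\pm\frac{g_k-F_{k+1}}h,$$

*with the sign that makes $F_k^Td_k<0$. Then $p^+=Jw+O(h)$.*

*(ii) Let $\kappa=1$, $p\in V_k$ and $c\ne0$. Take*

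$$d_k=-hF_k-\frac{h^2}{c}\,p,\qquad p^+=-\frac{c\,(g_k-F_{k+1})}{h^2}.$$

*Then $p^+=J(I-\Pi_{F_k})(p+cJF_k)+O(h)$.*

*For fixed $\kappa,\sigma,L,M$, these statements are uniform over bounded data for which $\|F_k\|$, the distance to $\partial\Omega$, and $|F_k^Tw|$ (respectively $|c|$) stay away from zero.*

**Proof.** In both cases $g_k=F_k+O(h)$, and the right side of (2) is $O(h^2)$. The left side equals $h|F_k^Tw|/|1-\kappa|+O(h^2)$ in (i), and $h\|F_k\|^2+O(h^2)$ in (ii). So (2) holds. Since $\|s_k\|\le2\|d_k\|$, the projection is inactive and (5) applies. Also,

$$g_k-F_{k+1}=(J+O(h))(z_k-x_{k+1}).$$

In (i), the matrix $I+\frac\kappa{1-\kappa}\Pi_{F_k}$ is the inverse of $I-\kappa\Pi_{F_k}$. Hence $z_k-x_{k+1}=\pm hw+O(h^2)$.

In (ii), $g_k=F_k-hJF_k+O(h^2)$, so

$$z_k-x_{k+1}=(I-\Pi_{g_k})(d_k+hg_k)=-\frac{h^2}c(I-\Pi_{F_k})(p+cJF_k)+O(h^3).$$

Both formulas for $p^+$ follow. ∎

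**Assumption 2.** *$F(x)=A(x-x^*)$, where $A$ is nonsingular and $A+A^T\succeq0$. Moreover, $x^*\in\Omega$ and $x^*\ne x_0\in\operatorname{int}\Omega$.*

Under this assumption, put

$$e=x_0-x^*,\qquad \mathcal K_j=\operatorname{span}\{F_0,\dots,A^{j-1}F_0\},\qquad \mathcal K=\mathcal K_n,\qquad m=\dim\mathcal K.$$

Then $e\in\mathcal K\setminus\mathcal K_{m-1}$, and a run stays in $x^*+\mathcal K$ while $P_\Omega$ is inactive. If $m=1$, the restart $d_0=-e$ terminates. We therefore take $m\ge2$ in the proofs. Define

$$q=\frac{F_0}{\|F_0\|},\quad P=I-qq^T,\quad \mathcal N=P\mathcal K,\quad T=PA|_{\mathcal N},\quad b=PAF_0,\quad \theta=\frac{F_0^Te}{\|F_0\|^2}.$$

The operator $T$ is monotone, and $b,Tb,\dots,T^{m-2}b$ is a basis of $\mathcal N$. Since $PAe=0$,

$$TPe=-\theta b. \tag{6}$$

Also $\ker T\subset\operatorname{span}\{e\}$, so $T$ is nonsingular when $\theta>0$.

A *chain* with coefficients $c=(c_0,\dots,c_\ell)$ consists of $\ell$ short steps. Start with $p_0=0$, and put $w_j=p_j+c_jF_j\in V_j$. For $j<\ell$, obtain $p_{j+1}=p^+$ from Lemma 2. If $\kappa\ne1$, apply part (i) to $w_j$. If $\kappa=1$, apply part (ii) to $(p_j,c_j)$.

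With bars denoting limits as $h\to0$, we have $\bar w_j=\bar p_j+c_jF_0$ and

$$\bar w_j=\sum_{i\le j}c_iA^{j-i}F_0\qquad(\kappa\ne1), \tag{7}$$

$$\bar p_{j+1}=A\bar u_j,\qquad \bar u_j=\sum_{i\le j}c_iT^{j-i}b\qquad(\kappa=1). \tag{8}$$

Call $c$ *regular* if, for every $j<\ell$, we have $F_0^T\bar w_j\ne0$ when $\kappa\ne1$, and $c_j\ne0$ when $\kappa=1$. By Lemma 2 and induction, the chain is defined for small $h$ near any regular $c$. It depends continuously on $c$, and the errors in (7) and (8) are uniformly $O(h)$.

The next lemma removes these errors.

**Lemma 3.** *Let Assumption 2 hold and $\ell\ge m-1$. If $\kappa=1$, assume $\theta>0$. Suppose that $c^*$ is regular and $\bar w_\ell(c^*)=-e$. Then, for every small $h$, some $c=c^*+O(h)$ gives $x_\ell+w_\ell=x^*$. The choice $d_\ell=w_\ell$ then terminates the run in $\ell+1$ iterations.*

**Proof.** The linear map $c\mapsto\bar w_\ell(c)$ is onto $\mathcal K$. For $\kappa\ne1$ this follows from (7). For $\kappa=1$, the vector $P\bar w_\ell=T\bar u_{\ell-1}$ ranges over $\mathcal N$, and $c_\ell$ sets the remaining component. Let $Q$ be a linear right inverse.

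The map $\Phi_h(c)=x_\ell+w_\ell-x^*\in\mathcal K$ is continuous. Uniformly for small $v\in\mathcal K$, it satisfies $\Phi_h(c^*+Qv)=v+O(h)$. Thus $v\mapsto v-\Phi_h(c^*+Qv)$ maps a ball of radius $O(h)$ into itself. Brouwer's theorem gives a zero of $\Phi_h$. At the last step, both sides of (2) vanish. ∎

Regularity will come from monotonicity. Write the characteristic polynomials of $A|_{\mathcal K}$ and $T$ as

$$\pi(\lambda)=\sum_{i=0}^m\pi_i\lambda^{m-i},\qquad \chi(\lambda)=\sum_{i=0}^{m-1}\gamma_i\lambda^{m-1-i}.$$

Let $H_j(\lambda)=\sum_{i\le j}\pi_i\lambda^{j-i}$ be the Horner polynomials of $\pi$. Quantities with index $-1$ are zero.

**Lemma 4.** *Under Assumption 2, $H_{m-1}(A)F_0=-\pi_me$, and $q^TH_j(A)q=\gamma_j$ for $j<m$. No two consecutive numbers among $\gamma_0,\dots,\gamma_{m-1}$ vanish. If $A+A^T\succ0$, none of them vanishes.*

**Proof.** The first identity is $\pi(A)e=0$. On $\mathcal K$ we have

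$$\operatorname{adj}(\lambda I-A)=\sum_{j<m}\lambda^{m-1-j}H_j(A). \tag{9}$$

In an orthonormal basis beginning with $q$, the first diagonal entry of the left side is $\chi(\lambda)$. This proves the second identity.

The kernel of the monotone operator $T$ is orthogonal to its range and has dimension at most one. Hence $\det(\lambda I+T)$ is a product of the following factors:

- at most one factor $\lambda$;
- factors $\lambda+\alpha$ with $\alpha>0$;
- factors $\lambda^2+\alpha\lambda+\beta$ with $\alpha\ge0$ and $\beta>0$.

No cancellation occurs in this product. So $\gamma_j\ne0$ whenever $j$ is the total degree of some collection of factors other than $\lambda$. Such $j$ run from $0$ to at least $m-2$, in increments of at most two.

If $A+A^T\succ0$, the factor $\lambda$ is absent and every $\alpha$ is positive. ∎

## 3. Convergence Analysis

We treat finite termination first, for general steps and then for Yuan–Stoer steps. The convergence rates follow.

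### 3.1. Finite Termination in the Whole Plane

We say that $A$ is *skew on $\mathcal K$* if $v^TAv=0$ for all $v\in\mathcal K$.

**Theorem 1.** *Let Assumption 2 hold.*

*(i) If $\kappa\ne1$, some run terminates within $m+1$ iterations. If also $A+A^T\succ0$, some run terminates within $m$ iterations.*

*(ii) If $\kappa=1$ and $A$ is not skew on $\mathcal K$, some run terminates within $2m+1$ iterations.*

*(iii) If $\kappa=1$, $A$ is skew on $\mathcal K$ and $\Omega=\mathbb R^n$, no run terminates.*

*(iv) If $\kappa\ne1$, $\Omega=\mathbb R^n$ and $t$ is large enough, no run from $x^*+te$ terminates in fewer than $m$ iterations.*

**Proof.** (i) If $A+A^T\succ0$, take $\ell=m-1$ and $c_j^*=\pi_j/\pi_m$. Then $\bar w_j=H_j(A)F_0/\pi_m$, and Lemmas 3 and 4 apply.

In general, Lemma 4 provides $\tau\ne0$ such that $\gamma_j+\tau\gamma_{j-1}\ne0$ for all $j<m$. Take $\ell=m$ and $c_j^*=(\pi_j+\tau\pi_{j-1})/(\tau\pi_m)$. Then

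$$\bar w_j=\frac{(H_j+\tau H_{j-1})(A)F_0}{\tau\pi_m}.$$

So $c^*$ is regular and $\bar w_m=-e$, and Lemma 3 applies.

(ii) Suppose first that $\theta>0$. Choose a polynomial $\psi_0$ of degree at most $m-2$ with $T\psi_0(T)b=-Pe$. Since $\gamma_{m-1}\neq0$, Lemma 4 provides $\tau$ such that all $m+1$ coefficients of $(\lambda+\tau)\chi$ are nonzero. The same holds for $\psi=\psi_0+C(\lambda+\tau)\chi$ when $C$ is large.

Let $c_0^*,\dots,c_m^*$ be the coefficients of $\psi$, starting with the leading one. By (8), $P\bar p_{m+1}=-Pe$. A suitable $c^*_{m+1}$ then gives $\bar w_{m+1}=-e$. Lemma 3 yields termination in $m+2$ iterations.

Now suppose that $\theta=0$. Let $S\ne0$ be the symmetric part of $A|_{\mathcal K}$, and let $j$ be least with $SA^je\ne0$. Then $1\le j\le m-1$. A short restart $d_0=-hF_0$ gives the error $e_1=e-\beta A(I-hA)e$ with $\beta>0$. For small $h$,

$$SA^{j-1}e_1=-\beta\,(SA^je-hSA^{j+1}e)\ne0.$$

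Thus each such step lowers $j$. After at most $m-1$ of them, the error lies outside $\ker S$, and the first case applies at that iterate.

(iii) Put $e_k=x_k-x^*$. We show by induction that $0\ne e_k\perp V_k$, which is true for $k=0$.

Let $w=z_k-x^*$. Then $w^Te_k=\|e_k\|^2>0$, so $g_k=Aw\ne0$. Since $g_k^Tw=0$, the update becomes $e_{k+1}=(I-\Pi_{g_k})e_k$. Hence $w^Te_{k+1}=w^Te_k>0$, and $e_{k+1}\ne0$. Finally, $e_{k+1}$ is orthogonal to $g_k$ and to $Ae_{k+1}$, which span $V_{k+1}$.

(iv) Rescale a run from $x^*+te$ by the factor $1/t$ about $x^*$. This gives a run from $x^*+e$, with $\sigma$ replaced by $\sigma t$. By (2),

$$\|d_k\|\le\frac1{\sigma t},\qquad\|s_k\|\le\frac2{\sigma t}\qquad\text{whenever }g_k\ne0. \tag{10}$$

Suppose that such runs terminate in $N<m$ iterations along a sequence $t\to\infty$. Their iterates tend to $x^*+e$, so termination must occur through $z_{N-1}=x^*$. Pass to a subsequence on which $V_k\to\bar V_k$ and $d_k/\|d_k\|\to\bar d_k$. Then $e\in\bar V_{N-1}$.

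We claim that $\bar V_k\subset\mathcal K_{k+1}$ for $k<N$. This holds for $k=0$. If it holds for some $k\le N-2$, put $u=(I-\kappa qq^T)\bar d_k\in\mathcal K_{k+1}$. This vector is nonzero because $\kappa\ne1$, and it is not parallel to $e$. Hence $q$ and $Au$ are independent, and (5) gives $\bar V_{k+1}=\operatorname{span}\{q,Au\}\subset\mathcal K_{k+2}$.

It follows that $e\in\mathcal K_N$, a contradiction. ∎

Thus, for $\kappa\ne1$ and an unconstrained strongly monotone system, the least iteration count from a distant start is exactly $m$. This is also the termination index of GMRES.

### 3.2. Finite Termination with Yuan–Stoer Steps

We now leave only $\rho_k$, the stepsizes and the restarts free.

**Theorem 2.** *Let Assumption 2 hold with $A$ symmetric positive definite, and let $r\ge0$.*

*(i) If $\kappa\le1$ or $m\le2$, some run of Yuan–Stoer steps terminates within $m$ iterations.*

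*(ii) If $\kappa>1$, $m\ge3$ and $\Omega=\mathbb R^n$, there is $\delta=\delta(A,e,\kappa,r)>0$ with the following property. For every $t>0$, each terminating run of Yuan–Stoer steps from $x^*+te$ has at least $\delta\sigma t/2$ iterations.*

**Proof.** For a list of positive numbers, let $E_j$ denote its $j$th elementary symmetric function. Let $E_j^{(i)}$ denote that of the list with the $i$th number omitted.

*Part (i), when $\kappa<1$, or when $m=2$ and $\kappa>1$.* For $q^Tw\ne0$, define

$$\zeta(w)=q^TAq-\frac{q^TAw}{q^Tw}.$$

In the notation of Lemma 1, $\zeta(-q+\beta v)=\beta$. Consider a step that follows a short step and whose direction tends to $w$ as $h\to0$. By Lemma 1, it is a Yuan–Stoer step for small $h$ if

$$q^Tw<0,\qquad 0<\zeta(w)<q^TAq. \tag{11}$$

The eigenvalues $\lambda_i$ of $A|_{\mathcal K}$ are distinct, and the corresponding coordinates $q_i$ of $q$ are nonzero. By (9), $H_j(\lambda_i)=(-1)^jE_j^{(i)}$. Therefore

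$$\frac{q^TAH_j(A)q}{q^TH_j(A)q}=\frac{\sum_iq_i^2\lambda_iE_j^{(i)}}{\sum_iq_i^2E_j^{(i)}}.$$

For $1\le j\le m-1$, the positive numbers $E_j^{(i)}$ decrease strictly as $\lambda_i$ increases. By Chebyshev's sum inequality, the quotient lies in $(0,q^TAq)$. Hence

$$0<\zeta(H_j(A)q)<q^TAq\qquad(1\le j\le m-1). \tag{12}$$

Take the $m$-step run of Theorem 1(i). Its first step is a restart. For $1\le j\le m-2$, Lemma 2(i) shows that the limiting direction of $d_j$ has $\zeta$-value $(1-\kappa)\zeta(H_j(A)q)$. The last step tends to $-e$, which is parallel to $H_{m-1}(A)q$. All of these directions satisfy (11).

*Part (i), when $\kappa=1$.* Now let $E_j$ refer to the eigenvalues $0<\nu_1<\dots<\nu_{m-1}$ of $T$, and put $\tau=1/\sum_i\nu_i^{-1}$. For any list of $N$ positive numbers and $1\le j\le N$, expanding the product shows that $E_j$ times the sum of the reciprocals is at least $(N-j+1)E_{j-1}$. Consequently,

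$$E_j>\tau E_{j-1}\quad(0\le j\le m-2),\qquad E_j^{(i)}>\tau E_{j-1}^{(i)}\quad(0\le j\le m-3). \tag{13}$$

The polynomial $(\lambda+\tau)\chi(\lambda)$ has no linear term, so it equals $\lambda^2\psi(\lambda)+\tau\chi(0)$ for a polynomial $\psi$. Put $C=-\theta/(\tau\chi(0))$ and

$$c_j^*=C(\gamma_j+\tau\gamma_{j-1})=C(-1)^j(E_j-\tau E_{j-1}),\qquad 0\le j\le m-2.$$

These numbers are nonzero. They give $\bar u_{m-2}=C\psi(T)b=\theta T^{-2}b$, so $T\bar u_{m-2}=-Pe$ by (6). With a suitable $c^*_{m-1}$, Lemma 3 yields an $m$-step run. Its first step is a restart, and its last step is covered by (11) and (12).

Let $1\le j\le m-2$, and let $b_i$ be the coordinates of $b$ in an orthonormal eigenbasis of $T$. Applying the analogue of (9) to $T$, we obtain

$$\|F_0\|\,q^TAP\bar p_j=b^TT\bar u_{j-1}=C(-1)^{j-1}\sum_ib_i^2\nu_i\big(E^{(i)}_{j-1}-\tau E^{(i)}_{j-2}\big).$$

By (13), this number and $c_j^*$ have opposite signs. The definitions in Lemma 2(ii) give

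$$\frac{d_j}h=-g_{j-1}-h\Big(\frac1{c_j}+\frac h{c_{j-1}}\Big)p_j.$$

The vector $-g_{j-1}$ points along the first edge in Lemma 1. For small $h$, the coordinate of $p_j$ along the second edge has the sign of $q^TAP\bar p_j$. Both edge coordinates of $d_j$ are therefore positive, and $d_j$ is a Yuan–Stoer step.

*Part (ii).* Every vector of $\mathcal N$ equals $\phi(T)b$ for a unique function $\phi$ on $\{\nu_1,\dots,\nu_{m-1}\}$. Consider the closed convex cone

$$\mathcal C=\big\{\phi(T)b:\ 0\le\sqrt{\nu_1}\,\phi(\nu_1)\le\dots\le\sqrt{\nu_{m-1}}\,\phi(\nu_{m-1})\big\}.$$

It contains $b$ in its interior relative to $\mathcal N$, and $T\mathcal C\subset\mathcal C$. Every nonzero $v\in\mathcal C$ satisfies $q^TAv=b^Tv/\|F_0\|>0$. Since $m\ge3$, the cone contains no nonzero multiple of $Pe=-\theta T^{-1}b$.

Rescale as in (10), which preserves Yuan–Stoer steps. Call $V_k$ *trapped* if $k=0$, or if $V_k=\operatorname{span}\{F_k,v\}$ for some unit vector $v\in\mathcal C$. We claim that, for some $\delta\in(0,\|e\|)$, the following statements hold as long as the iterates and nonterminal trial points lie within $\delta$ of $x^*+e$:

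(a) A trapped $V_k$ does not contain $x_k-x^*$.

(b) If $V_k$ is trapped, then so is $V_{k+1}$.

If (a) failed along a sequence $\delta\to0$, compactness would give $e\in\operatorname{span}\{q,v\}$ for some $v\in\mathcal C$. We have just excluded this.

Suppose that (b) fails along such a sequence. Pass to a subsequence on which $d_k/\|d_k\|$ and the trapping vectors converge. By Lemma 1(ii), the limiting step is a positive multiple of $-q+v'$ with $v'\in\mathcal C$. For restarts, $v'=0$. By (5), the direction of $z_k-x_{k+1}$ tends to that of $u=(\kappa-1)q+v'$. Since $\kappa>1$,

$$PAu=\frac{\kappa-1}{\|F_0\|}\,b+Tv'\in\operatorname{int}\mathcal C.$$

By (5) again, the line $V_{k+1}\cap\mathcal N$ tends to the line through this vector. Hence $V_{k+1}$ is eventually trapped, a contradiction. This proves the claim.

If $N<\delta\sigma t/2$, then (10) keeps a run of $N$ iterations in this neighborhood. Thus $x_N\ne x^*$, and (a) and (b) exclude $z_k=x^*$. ∎

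The terminating coefficients depend on $A$, but the run can collect the necessary information itself.

**Corollary 1.** *With $\lceil m/2\rceil$ additional iterations, the bounds of Theorems 1(i) and 2(i) are attained by a rule that knows $\Omega$ and sees $F$ only at its iterates and on its search lines.*

**Proof.** Begin with restarts, backtracking until (2) holds and the next iterate is interior with $P_\Omega$ inactive. The vectors $d_0,s_0,d_1,s_1,\dots$ are polynomials in $A$, of exact degrees $0,1,2,3,\dots$, applied to $F_0$. Their images $Ad_k=g_k-F_k$ and $As_k=F_{k+1}-F_k$ are observed.

After $\lceil m/2\rceil$ iterations these vectors span $\mathcal K$. The rule recognizes this because their span has become invariant. It now knows $A|_{\mathcal K}$ and can apply either theorem at the current iterate. ∎

### 3.3. R-Linear Convergence Rate and Global Complexity

Throughout this subsection, Assumption 1 holds, $\Omega=\mathbb R^n$, $\kappa\ne1$ and $\operatorname{dist}(x_0,\Omega^*)\le R$. Steps may be taken anywhere in the plane. The rules know $L,M,R$ and the tolerance $\varepsilon$, and they evaluate $F$ only at $x_k$ and $z_k$. By (4), $\|F_k\|\le LR$.

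For $\eta>0$, write $J=F'(x)$ and $d^\eta=-(J+\eta I)^{-1}F(x)$.

**Lemma 5.** *From any iterate, $O(1+L/\eta)$ iterations of arbitrarily small total length either reach a residual at most $\varepsilon$, or reach an iterate $x$ and a vector $d$ in its plane such that*

$$\|(J+\eta I)(d-d^\eta)\|\le\tfrac1{10}\eta\|d^\eta\|. \tag{14}$$

*If the Jacobians are symmetric, $O(1+\sqrt{L/\eta})$ iterations suffice.*

**Proof.** Put $W=(J+\eta I)/(2L+2\eta)$, and let $G=I-W+W^2$ be the extragradient matrix [13]. For any $v$ and $w=(I-W)v$,

$$\|Gv\|^2=\|v\|^2-2w^TWw-\|Wv\|^2+\|W^2v\|^2\le\|v\|^2.$$

The polynomial $\varphi(\xi)=N^{-1}\sum_{j<N}(1-\xi+\xi^2)^j$ therefore satisfies $\varphi(0)=1$ and

$$\|W\varphi(W)\|=N^{-1}\|(I-W)^{-1}(I-G^N)\|\le4/N.$$

For symmetric $J$, use instead $\varphi(\xi)=(1-\mathcal T_N(1-4\xi))/(4N^2\xi)$, where $\mathcal T_N$ is the Chebyshev polynomial. Then $\varphi(0)=1$ and $\|W\varphi(W)\|\le1/(2N^2)$.

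In either case, $(I-\varphi(W))d^\eta=\psi(J)F(x)$ for a polynomial $\psi$ of degree $O(N)$ that depends only on $L,\eta,N$. For $N$ of the stated order, this vector satisfies (14) with $1/20$ in place of $1/10$.

Run the chain whose coefficients are those of $\psi$. Whenever $|F_j^Tw_j|<\delta\|F_j\|^2$, first increase $c_j$ by $2\delta$. While the residuals exceed $\varepsilon$, Lemma 2(i) applies uniformly. At the final iterate it gives $w_\ell=\psi(J)F(x)+O(\delta)+O(h)$.

Since $\|d^\eta\|\ge\varepsilon/(L+\eta)$, choosing first $\delta$ and then $h$ small gives (14) for $d=w_\ell$. These choices depend only on the known constants. ∎

We record the effect of taking this $d$ as the next step. From (14),

$$0.9\|d^\eta\|\le\|d\|\le1.1\|d^\eta\|.$$

If $M\|d\|\le\eta/3$, Taylor's formula shows that $g=F(x+d)$ satisfies

$$\|g+\eta d\|\le\tfrac13\eta\|d\|. \tag{15}$$

This is the relative error criterion of [8]. It implies $\|g\|\le\frac43\eta\|d\|$ and $-g^Td\ge\frac12\|g\|\|d\|$. If also $\sigma\|d\|\le\frac12$, then (2) holds, and (4) gives

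$$\operatorname{dist}(x^+,\Omega^*)^2\le\operatorname{dist}(x,\Omega^*)^2-\tfrac14\kappa(2-\kappa)\|d\|^2, \tag{16}$$

where $x^+$ is the next iterate. The constants implied in the next two theorems depend only on $\kappa$.

**Theorem 3.** *In the setting of this subsection, suppose that $\mu\operatorname{dist}(x,\Omega^*)\le\|F(x)\|$ whenever $\operatorname{dist}(x,\Omega^*)\le3R$, for a known $\mu\in(0,L]$. Suppose also that $4MR\le\mu$ and $3\sigma R\le1$. Then some rule reaches a residual at most $\varepsilon$ within*

$$O\big((L/\mu)\log(2+LR/\varepsilon)\big)$$

*iterations. If the Jacobians are symmetric, $L/\mu$ may be replaced by $\sqrt{L/\mu}$.*

**Proof.** Alternate Lemma 5, for $\eta=\mu$, with the step $d$. Put $D=\operatorname{dist}(x,\Omega^*)\le R$. Monotonicity gives $\|(J+\mu I)^{-1}J\|\le1$, so

$$\|d^\mu\|\le D+\frac{MD^2}{2\mu}\le\frac98D.$$

Hence $\|d\|\le\frac54D$, and (15) and (16) apply. The error bound at $x+d$ gives $D\le\|d\|+\|g\|/\mu\le\frac73\|d\|$. Each cycle therefore multiplies $D^2$ by at most $1-9\kappa(2-\kappa)/196$. ∎

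**Theorem 4.** *In the setting of this subsection, put*

$$\Delta=\min\Big\{R,\ \tfrac12\sqrt{\varepsilon/M},\ \tfrac1{2\sigma}\Big\},$$

*omitting the middle term if $M=0$. Some rule reaches an iterate or trial point with residual at most $\varepsilon$ within*

$$O\Big(\frac{R^2}{\Delta^2}\Big(1+\frac{L\Delta}{\varepsilon}\Big)\Big)$$

*iterations. For $M>0$ and small $\varepsilon$, this is $O(L\sqrt M R^2\varepsilon^{-3/2})$. For affine $F$ and $2\sigma R\le1$, it is $O(1+LR/\varepsilon)$.*

**Proof.** We describe one cycle, starting at $x$. If $\|F(x)\|\ge3L\Delta$, take $d=-\Delta F(x)/\|F(x)\|$. Lipschitz continuity gives (15) with $\eta=\|F(x)\|/\Delta$, so (16) holds with $\|d\|=\Delta$.

Otherwise put $\eta_0=3\varepsilon/(4\Delta)$. Apply Lemma 5 for $\eta=\eta_0,2\eta_0,4\eta_0,\dots$ until $\|d\|\le\Delta$, and then take that step. Make the chains so short that $\|F\|$ stays below $3.5L\Delta$ and each $d^\eta$ with $\eta\ge\eta_0$ changes by less than $\Delta/200$.

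Since $\|d\|\le1.1\|F\|/\eta$, the doubling ends no later than the first $\eta\ge4L$. Summing a geometric series shows that the cycle costs $O(1+L/\eta_0)$ iterations. Moreover, $M\Delta\le\eta_0/3$, so (15) and (16) apply.

If the doubling ends at $\eta_0$, then $\|g\|\le\frac43\eta_0\Delta=\varepsilon$, and we are done. If it ends later, the preceding failure gives $\|d^{\eta/2}\|\ge0.9\Delta$. Since

$$d^{\eta/2}=\big(I+\tfrac\eta2(J+\tfrac\eta2I)^{-1}\big)d^\eta,$$

we have $\|d^\eta\|\ge0.45\Delta$, and so $\|d\|\ge0.4\Delta$. By (16), there are $O(R^2/\Delta^2)$ cycles. ∎

For affine mappings in high dimension, the order $LR/\varepsilon$ is optimal among deterministic methods that use values of $F$ [14,15]. For nonlinear mappings, anchored methods outside Algorithm 1 also attain this order [15]. We do not know whether $3/2$ is the best exponent within the scheme.

## 4. Examples

We report no numerical experiments. The following exact examples show why the second dimension, the long steps and a hypothesis on $\Omega$ are needed.

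**Example 1 (one dimension is not enough).** Let $\Omega=\mathbb R^2=\mathbb C$ and $F(x)=(1+i)x$, and allow only steps $d_k=-\alpha F_k$. Then $g_k=(1+i(1-2\alpha))x_k\ne0$. For $x_{k+1}$ to vanish, $g_k$ must be parallel to $x_k$, which forces $\alpha=\frac12$. In that case $x_{k+1}=(1-\kappa/2)x_k\ne0$. No such run from $x_0\neq0$ terminates, for any $\kappa\in(0,2)$.

**Example 2 (bounded steps are slow).** Let $\Omega=\mathbb C$, $F(x)=i\omega x$ and $\|x_0\|=1$. Suppose that $\|d_k\|\le C\|F_k\|$ for a fixed $C$, as holds in [5] and, with bounded stepsizes, in [6]. Here (4) is an equality, so

$$\|x_{k+1}\|^2\ge(1-C^2\omega^2)\|x_k\|^2,\qquad \|g_k\|\ge(1-C\omega)\|F_k\|.$$

For $\omega=4\varepsilon$ and small $\varepsilon$, at least of order $\varepsilon^{-2}$ iterations are needed. With $L=1$, $M=0$ and $\sigma\le\frac13$, Theorems 3 and 4 both give $O(\varepsilon^{-1})$.

**Example 3 (a linear constraint defeats every rule).** Write $x=(u,v,w)\in(\mathbb R^2)^3$, and let $D=\operatorname{diag}(\omega,2\omega)$ with $0<\omega\le\frac14$. Put

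$$F(x)=(-Dv,\ Du-w,\ v+w),\qquad\Omega=\{v=w=0\},\qquad u_0=(1,1).$$

This linear mapping is nonsingular and has norm at most $3$. It is monotone because $x^TF(x)=\|w\|^2$.

Every trial point has the form $(u',-\alpha Du_k,0)$, where $u'$ lies on the line through $u_{k-1}$ and $u_k$. For $k=0$, we have $u'=u_0$. Hence

$$g_k=(\alpha D^2u_k,\ Du',\ -\alpha Du_k),\qquad g_k^Td_k=-\alpha\|Du_k\|^2.$$

The update is

$$u_{k+1}=(I-\tau_kD^2)u_k,\qquad\tau_k=\frac{\kappa\alpha^2\|Du_k\|^2}{\|g_k\|^2}\in[0,2).$$

Both coordinates of $u_k$ are therefore at least $(1-8\omega^2)^k$.

For $k\ge1$, we have $u'=\operatorname{diag}(1-\xi,1-4\xi)u_{k-1}$ for some real $\xi$. Since $\max\{|1-\xi|,|1-4\xi|\}\ge\frac35$, it follows that

$$\min\{\|F_k\|,\|g_k\|\}\ge\tfrac35\,\omega(1-8\omega^2)^k\qquad(k\ge0).$$

Thus no run terminates, for any $\kappa\in(0,2)$. With $\omega=4\varepsilon$, all residuals exceed $\varepsilon$ for $k\le1/(256\varepsilon^2)$. Without the constraint, the same system can be solved within seven iterations when $\kappa\ne1$.

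## 5. Conclusions

Finite termination can survive the hyperplane projection, and the relaxation factor decides when it does. On unconstrained symmetric positive definite systems with $m\ge3$, Yuan–Stoer steps can terminate in $m$ iterations from every starting distance exactly when $\kappa\le1$. With the whole plane available, every unconstrained nonsingular linear monotone system can be solved finitely, apart from the skew case with $\kappa=1$.

Three questions remain open. Theorem 2(ii) uses the term with $\sigma>0$ in (2), and we do not know what happens without it. Our chains evaluate polynomials in the monomial basis, so a numerically stable rule with the same rates would be valuable. Finally, the best complexity exponent of the scheme on unconstrained nonlinear equations is unknown.
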